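# When is the randomness test for a distribution class lower semicomputable?

Claude

*Autonomous unpublished manuscript*

## Abstract

The randomness test for a class of distributions is the infimum of Levin's universal test over the class. Potapov and Kalnishkan proved that it is lower semicomputable, up to a constant factor, for several non-compact families, by combining $e$-variables through an estimator. We determine how far this extends to *tame* classes on $\mathbb N$, which are locally compact and finitely approximable in an effective sense.

For a tame family with monotone likelihood ratio, either their method applies or the test is not lower semicomputable up to any constant factor. We decide which case holds and give a formula for the test in both. Zipf laws with an unknown cut-off and a fixed computable exponent $a\ge0$ fall into the second case exactly when $a>1$. On the real line, semicomputability fails for $\{\mathcal N(\mu,1)\}_{\mu<0}$.

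For an arbitrary tame class, the test with an oracle as its condition is lower semicomputable up to a constant factor if and only if the method works with a computable compact-set-valued estimator. In deficiency, the unconditional test exceeds a suitable semicomputable $e$-variable by at most $\beta(x)+O(1)$ bits, where $\beta$ is an inverse busy beaver function. Our monotone likelihood ratio counterexamples on $\mathbb N$ lose at least $\beta(x)-2\log_2\beta(x)-O(1)$ bits at every $x$.

## 1 Introduction

### 1.1 History

An $e$-variable is a non-negative statistic whose expectation is at most $1$ under every distribution of a hypothesis [14]. The notion goes back to Levin's uniform tests [2, 3]. These are the $e$-variables that an algorithm can approximate from below, given the observation $x$ and the distribution $P$. One of them, $\mathbf t(x\mid P)$, is the largest up to a constant factor.

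For a composite hypothesis $\mathcal P$ one considers
$$\mathbf t^{\mathcal P}(x)=\inf_{P\in\mathcal P}\mathbf t(x\mid P).$$
If this function is lower semicomputable up to a constant factor, then a single algorithm recovers all the evidence that can be found against every member of $\mathcal P$ separately.

Two sufficient conditions are known. The first is effective compactness of $\mathcal P$, treated by Bienvenu, Gács, Hoyrup, Rojas and Shen [5] following Levin. The second is due to Potapov and Kalnishkan [1], who build on Vovk's work on the Bernoulli model [6]. They introduce *$e$-variable-approximability* and use it to replace the infimum by the value at an estimate. This handles non-compact families such as the discrete uniform, Poisson, normal and Cauchy families.

Neither condition tells us when semicomputability fails. It is remarked in [1] that countable infima need not preserve it, but this leaves open what happens to the universal test, up to a constant factor, on ordinary statistical families.

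### 1.2 Our contribution

Our algorithmic results, apart from Theorem 3, concern tame classes on $\mathbb N$ (Definition 2.2). These include the discrete uniform and Poisson families of [1].

**Monotone likelihood ratio (Theorems 1 and 2).** Let $\bar p(x)=\sup_{P\in\mathcal P}P(x)$. A tame family with monotone likelihood ratio is $e$-variable-approximable exactly when $\sum_x\bar p(x)=\infty$ or some member has a tail comparable to $\bar p$. If the sum is infinite, the factor $84$ always suffices. For every remaining family,
$$\mathbf t^{\mathcal P}(x)=^\times\frac{\inf_{n\ge x}\mathbf m(x\mid n)}{\bar p(x)},$$
where $\mathbf m$ is a priori probability, and no lower semicomputable function is within a constant factor of this. So on these families no other method can prove semicomputability where that of [1] fails.

**The normal family (Theorem 3).** Semicomputability, proved in [1] for $\{\mathcal N(\mu,1)\}_{\mu\in\mathbb R}$, is lost when the mean is restricted to $\mu<0$.

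**A criterion (Theorem 4).** For tests conditioned on oracles, semicomputability is equivalent to a set-valued form of $e$-variable-approximability. For tame classes, this contains both known sufficient conditions.

**The worst case (Theorem 5).** The loss in Theorem 2 is the largest possible for a tame class, up to a logarithmic term. The unconditional test of a tame class is also always limit computable up to a constant factor.

The mechanism behind the counterexamples is that a large integer carries information about the halting problem. This idea is due to Vereshchagin [7] and to Bienvenu, Muchnik, Shen and Vereshchagin [8], who prove $\liminf_n\mathbf m(x\mid n)=^\times\mathbf m^{\mathbf 0'}(x)$. Lemma 4 is a finite version of that effect and uses the standard convergence estimates of [9, 10]. The proof of Theorem 5(b) borrows the "acceptable increase" device of [8].

## 2 Preliminaries

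### 2.1 E-variables

Let $\mathcal P$ be a class of distributions on $\mathbb N$. Its *envelope* is $\bar p(x)=\sup_{P\in\mathcal P}P(x)$, and $\sum_x\bar p(x)$ is its Shtarkov sum [11]. A *system of $e$-variables* is a collection $\{e_P\}_{P\in\mathcal P}$ of functions $\mathbb N\to[0,\infty]$ with $\mathbb E_Pe_P\le1$.

**Definition 2.1** ([1, Definition 3.1], for the sample space $\mathbb N$). The class $\mathcal P$ is *$e$-variable-approximable* with estimator $x\mapsto\hat P_x\in\mathcal P$ and factor $C$ if $x\mapsto e_{\hat P_x}(x)/C$ is an $e$-variable for $\mathcal P$ for every system of $e$-variables.

### 2.2 Computable and semicomputable functions

We use the standard computability notions on $\mathbb N$, $\mathbb R$, $\{0,1\}^\omega$ and the spaces $\mathfrak P(\mathcal X)$ of distributions [4, 5]. Convergence in $\mathfrak P(\mathbb N)$ is pointwise convergence.

A set is *effectively open* if it is an enumerable union of basic open sets. A compact set is *effectively compact* if its finite covers by basic open sets can be enumerated. A function $f$ is *lower semicomputable* (l.s.c.) if the sets $\{f>r\}$ are effectively open uniformly in $r\in\mathbb Q$. We call $f$ *essentially l.s.c.* if $f=^\times g$ for some l.s.c. function $g$.

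A function $h:\mathcal P\to[0,\infty)$ is *computable on $\mathcal P$* if each set $\{u<h<v\}$ is the intersection of $\mathcal P$ with an effectively open set, uniformly in $u,v\in\mathbb Q$.

**Definition 2.2.** A class $\mathcal P\subseteq\mathfrak P(\mathbb N)$ with $\bar p>0$ everywhere is *tame* if the following hold.

- **(T1)** There is a function $h$, computable on $\mathcal P$, whose sublevel sets $\mathcal K_N=\{P\in\mathcal P:h(P)\le N\}$, $N\ge1$, are uniformly effectively compact.
- **(T2)** Given $n$, one can compute programs for a finite list $L_n\subseteq\mathcal P$ such that every $P\in\mathcal P$ satisfies $\sum_{x\le n}|P(x)-Q(x)|\le2^{-n}$ for some $Q\in L_n$.

Members of $\bigcup_nL_n$ are called *listed*. By (T2), they are dense in $\mathcal P$ and $\bar p$ is computable. Moreover, for l.s.c. $g\ge0$ the property
$$\text{some }P\in\mathcal P\text{ has }h(P)<N\text{ and }\mathbb E_Pg>1 \tag{1}$$
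is semidecidable, uniformly in $N$ and in any parameters of $g$. Indeed, both requirements are open in $P$, so it suffices to try the listed distributions.

**Example 1.** Fix a computable $a\ge0$. The *truncated Zipf laws* are
$$Z_{a,n}(x)=\frac{(x+1)^{-a}}{W_n}\,\mathbb I\{x\le n\},\qquad W_n=\sum_{x\le n}(x+1)^{-a},\qquad n\in\mathbb N.$$
For $a=0$ this is the uniform family of [1]. Condition (T1) holds with $h=n$, which can be read off from $Z_{a,n}(0)=1/W_n$. Condition (T2) holds because $1/W_n$ decreases to a computable limit.

The Poisson families with $\lambda\in(0,\infty)$ and with $\lambda\in(0,1)$ are also tame. Take $h=1/\lambda+\lambda$ and $h=1/\lambda+1/(1-\lambda)$ respectively, and use rational grids for (T2).

### 2.3 Randomness tests

Let $\mathcal X$ be $\mathbb N$ or $\mathbb R$. A *uniform test* is an l.s.c. function $\phi(x\mid P,y)\ge0$ with $\mathbb E_P\phi(\cdot\mid P,y)\le1$ for all $P\in\mathfrak P(\mathcal X)$ and $y\in\{0,1\}^\omega$. Fix a uniform test $\mathbf t$ that is largest up to a constant factor, and put
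$$\mathbf t^{\mathcal P}(x\mid y)=\inf_{P\in\mathcal P}\mathbf t(x\mid P,y).$$
An omitted $y$ is the zero sequence, which gives the unconditional test. On $\mathbb N$, the function $\mathbf t^{\mathcal P}(\cdot\mid y)$ is an $e$-variable for $\mathcal P$ and is at most $1/\bar p$.

We use two known facts.

- **(F1)** (Trimming, [4, Theorem 4.1.1].) For every l.s.c. $\phi(x\mid P,y)\ge0$ there is a constant $c$ such that $\phi(\cdot\mid P,y)\le c\,\mathbf t(\cdot\mid P,y)$ for all pairs $(P,y)$ with $\mathbb E_P\phi(\cdot\mid P,y)\le1$.
- **(F2)** ([5].) The infimum of an l.s.c. function over an effectively compact set is l.s.c. in the remaining arguments, uniformly in the set.

By (F1), $\mathbf t\ge^\times1$. Also by (F1), every l.s.c. $f(x\mid y)\ge0$ whose expectations under members of $\mathcal P$ are bounded, uniformly in $y$, satisfies $f\le^\times\mathbf t^{\mathcal P}$.

We write $\mathbf m(x\mid\cdot)$ for a priori probability, the largest l.s.c. semimeasure in $x\in\mathbb N$ given the conditions shown. We normalise it so that $\sum_x\mathbf m(x)\le1/2$ and define
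$$\tau(x)=\sum_{z\ge x}\mathbf m(z),\qquad \beta(x)=-\log_2\tau(x)\ge1,\qquad \mathbf m^*(x\mid y)=\inf_{n\ge x}\mathbf m(x\mid n,y).$$
The function $\beta$ is inverse to the busy beaver function $BP'$ of [9]. It tends to infinity, but more slowly than any computable non-decreasing unbounded function.

### 2.4 Organisation

Section 3 contains the results on $e$-variables, and Section 4 applies them to randomness tests. Section 5 shows why the criterion needs set-valued estimators and lists open questions. Notation and the longer proofs are in the appendices.

## 3 $E$-variable-approximability

### 3.1 Families with monotone likelihood ratio

A family $\{P_\theta\}_{\theta\in\Theta}$ on $\mathbb N$, with $\Theta\subseteq\mathbb R$, has *monotone likelihood ratio* (MLR) [12] if
$$P_\theta(x)P_{\theta'}(x')\ge P_\theta(x')P_{\theta'}(x)\qquad\text{whenever }\theta\le\theta'\text{ and }x<x'. \tag{2}$$
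We assume throughout that $\bar p>0$ and write $r_\theta=P_\theta/\bar p\in[0,1]$. A set of members *serves* $A\subseteq\mathbb N$ if for each $x\in A$ one of them has $P(x)>\bar p(x)/4$.

**Lemma 1.** *Every MLR family has the following properties.*

1. *If $x<z<x'$, then $r_\theta(z)\ge\min\{r_\theta(x),r_\theta(x')\}$. In particular, if $r_\theta(z)<r_\theta(x)$ for some $x<z$, then $r_\theta(x')\le r_\theta(z)$ for all $x'\ge z$.*
2. *Every finite interval $A$ with $\bar p(A)\le1/3$ is served by at most two members.*
3. *If $\sum_x\bar p(x)<\infty$, there is a $D$ such that every interval $[0:n]$ is served by at most $D$ members. Every $e$-variable $f$ for the family then satisfies $\sum_xf(x)\bar p(x)\le4D$.*

**Definition 3.1.** An MLR family is *exceptional* if $\sum_x\bar p(x)<\infty$ and $\liminf_{x\to\infty}r_\theta(x)=0$ for every $\theta$.

**Theorem 1.** *An MLR family on $\mathbb N$ with $\bar p>0$ is $e$-variable-approximable if and only if it is not exceptional. If $\sum_x\bar p(x)=\infty$, the factor can be taken to be $84$. For a tame family the estimator can be chosen computable.*

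So the families that defeat the method are among the small ones, those with a finite Shtarkov sum.

### 3.2 Approximation from regions

**Definition 3.2.** A class $\mathcal P\subseteq\mathfrak P(\mathbb N)$ is *approximable from the regions* $R(x)\subseteq\mathcal P$, with factor $C$, if
$$x\mapsto\frac1C\inf_{P\in R(x)}e_P(x)$$
is an $e$-variable for $\mathcal P$ for every system of $e$-variables.

One-point regions give Definition 2.1. The property can also be stated in terms of Bayes mixtures.

**Lemma 2.** *Let $\mathcal P$ be locally compact and let every $R(x)$ be compact. Then $\mathcal P$ is approximable from these regions with factor $C$ if and only if for each $Q\in\mathcal P$ there is a probability measure $\pi$ on $\mathcal P$ such that*
$$Q(x)\le C\int_{R(x)}P(x)\,\pi(\mathrm dP)\qquad\text{for all }x. \tag{3}$$

## 4 Lower semicomputability of the $\inf$-projection

### 4.1 Lower bounds

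The first lemma says that the universal test may use the integer part of $h(P)$, although this is a discontinuous function of $P$.

**Lemma 3.** *Let $h$ be computable on $\mathcal P\subseteq\mathfrak P(\mathcal X)$, and put $\ell(P)=\lfloor h(P)\rfloor+1$. Let $\phi_N(x\mid P,y)\ge0$, $N\ge1$, be uniformly l.s.c. There is a constant $c$ such that, for all $P\in\mathcal P$ and all $y$,*
$$\mathbb E_P\phi_{\ell(P)}(\cdot\mid P,y)\le1\quad\Longrightarrow\quad\phi_{\ell(P)}(\cdot\mid P,y)\le c\,\mathbf t(\cdot\mid P,y).$$

The second measures the value of knowing an arbitrary upper bound on $x$.

**Lemma 4.** $\ \dfrac{2^{\beta(x)}}{\beta(x)^2}\,\mathbf m(x)\le^\times\mathbf m^*(x)\le^\times2^{\beta(x)}\,\mathbf m(x).$ *In particular, $\mathbf m^*(x)/\mathbf m(x)\to\infty$.*

The third applies when every distribution that fits a large observation reveals an upper bound on it.

**Lemma 5.** *Let $h$ be computable on $\mathcal P\subseteq\mathfrak P(\mathcal X)$, and let $B_0,B_1,\ldots\subseteq\mathcal X$ be disjoint and uniformly effectively open. Let $q(j)>0$ and $G(N,k)\in\mathbb N$ be computable. Suppose that every $P\in\mathcal P$ satisfies $P(B_j)\le q(j)$ for all $j$, and*
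$$P(B_j)\le2^{-k}q(j)\qquad\text{whenever }N,k\ge1,\ h(P)\le N,\ j\ge G(N,k).$$
*Then $\mathbf t^{\mathcal P}(x\mid y)\ge^\times\mathbf m^*(j\mid y)/q(j)$ for all $j$, all $x\in B_j$ and all $y$.*

**Theorem 2.** *Let $\mathcal P$ be a tame MLR family.*

**(a)** *If $\mathcal P$ is not exceptional, then $\mathbf t^{\mathcal P}(x\mid y)=^\times\mathbf t(x\mid\hat P_x,y)$ for a computable estimator. In particular, the test is essentially l.s.c.*

**(b)** *If $\mathcal P$ is exceptional, then*
$$\mathbf t^{\mathcal P}(x\mid y)=^\times\frac{\mathbf m^*(x\mid y)}{\bar p(x)}.$$
*The largest l.s.c. $e$-variable for $\mathcal P$, up to a constant factor, is $u=\mathbf m/\bar p$, and*
$$\frac{2^{\beta(x)}}{\beta(x)^2}\,u(x)\le^\times\mathbf t^{\mathcal P}(x)\le^\times2^{\beta(x)}u(x). \tag{4}$$
*In particular, the unconditional test $\mathbf t^{\mathcal P}(x)$ is not essentially l.s.c.*

*Proof.* (a) Take the estimator from Theorem 1 and argue as in [1, Theorem 5]. The function $\mathbf t(x\mid\hat P_x,y)$ is l.s.c. and is at least $\mathbf t^{\mathcal P}(x\mid y)$. Its expectations under $\mathcal P$ are bounded, so (F1) gives the reverse inequality.

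(b) *Upper bound.* Take $D$ from Lemma 1(3). Serving $[0:n]$ is an open and semidecidable property of a $D$-tuple of distributions. Given $n$, we can therefore find a tuple $M_n$ of $D$ listed distributions that serves $[0:n]$. The function
$$\nu(x\mid n,y)=\frac1D\sum_{P\in M_n}P(x)\,\mathbf t(x\mid P,y)$$
is an l.s.c. semimeasure in $x$. For every $n\ge x$,
$$\bar p(x)\,\mathbf t^{\mathcal P}(x\mid y)\le4D\,\nu(x\mid n,y)\le^\times\mathbf m(x\mid n,y).$$
Now take the infimum over $n\ge x$.

*Lower bound.* For $k,z\ge1$ consider the uniformly effectively open sets
$$O_{k,z}=\Big\{P:\ \frac{P(z)}{\bar p(z)}<\min\Big(2^{-k},\ \max_{x<z}\frac{P(x)}{\bar p(x)}\Big)\Big\}.$$
For fixed $k$ they cover $\mathcal P$, because each $r_\theta$ is positive somewhere and has lower limit $0$. By (T1) we can compute $G(N,k)$ with $\mathcal K_N\subseteq\bigcup_{z\le G(N,k)}O_{k,z}$. Lemma 1(1) then gives $P(j)\le2^{-k}\bar p(j)$ for $P\in\mathcal K_N$ and $j\ge G(N,k)$. Apply Lemma 5 with $B_j=\{j\}$ and $q=\bar p$.

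*The gap.* The function $u$ is an l.s.c. $e$-variable for $\mathcal P$. If $f$ is another, then $f\bar p$ is l.s.c. and summable by Lemma 1(3), so $f\le^\times u$. Lemma 4 gives (4). If $\mathbf t^{\mathcal P}$ were essentially l.s.c., it would be within a constant factor of an l.s.c. $e$-variable. Then $\mathbf t^{\mathcal P}\le^\times u$, contradicting (4). ∎

**Corollary.** *For computable $a\ge0$, the test for $\{Z_{a,n}\}_{n\in\mathbb N}$ is essentially l.s.c. if and only if $a\le1$. For $a>1$ it is $=^\times(x+1)^a\,\mathbf m^*(x)$. The test for $\{\operatorname{Pois}(\lambda)\}_{0<\lambda<1}$ is $=^\times x!\,\mathbf m^*(x)$ and is not essentially l.s.c.*

*Proof.* Both families satisfy (2). For the Zipf laws, $\bar p(x)=(x+1)^{-a}/W_x$. This has order $1/x$ for $a<1$, order $1/(x\log x)$ for $a=1$ and order $x^{-a}$ for $a>1$. Every member has finite support, so the family is exceptional exactly when $a>1$.

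For the Poisson family and $x\ge1$, we have $\bar p(x)=\mathrm e^{-1}/x!$ and $r_\lambda(x)=\mathrm e^{1-\lambda}\lambda^x\to0$. ∎

The same obstruction occurs on the real line.

**Theorem 3.** *Let $\mathcal P=\{\mathcal N(\mu,1)\}_{\mu<0}$. No l.s.c. function $f$ satisfies $f(x)=^\times\mathbf t^{\mathcal P}(x)$, even if a Lebesgue null set of points $x$ is excluded.*

*Proof.* The function $h=1/|\mu|$ is computable on $\mathcal P$, since $\mu$ can be recovered from $\mathbb E_P\arctan X$ as in [1]. Let $Q=\mathcal N(0,1)$, $B_j=(j,j+1)$ and $q(j)=Q(B_j)$. On $B_j$, the density of $\mathcal N(\mu,1)$ with respect to $Q$ is $\mathrm e^{\mu x-\mu^2/2}\le\mathrm e^{-|\mu|j}$. Lemma 5 with $G(N,k)=Nk$ gives
$$\mathbf t^{\mathcal P}(x)\ge^\times\mathbf m^*(j)/q(j)\qquad(x\in B_j).$$

Suppose that $f$ exists. We may take $f\ge0$. Its expectations under $\mathcal P$ are bounded, so $\mathbb E_Qf<\infty$ by Fatou's lemma. The sequence $\int_{B_j}f\,\mathrm dQ$ is therefore l.s.c. and summable, and
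$$\mathbf m^*(j)\le^\times\int_{B_j}f\,\mathrm dQ\le^\times\mathbf m(j).$$
This contradicts Lemma 4. ∎

### 4.2 A necessary and sufficient condition

**Theorem 4.** *For a tame class $\mathcal P$ the following are equivalent.*

1. *The function $\mathbf t^{\mathcal P}(x\mid y)$ is essentially l.s.c. on $\mathbb N\times\{0,1\}^\omega$.*
2. *For some computable function $N(x)$, the class is approximable from the regions $\mathcal K_{N(x)}$.*
3. *For some computable function $N(x)$ and some $C$, every $Q\in\mathcal P$ admits a probability measure $\pi$ satisfying (3) with $R(x)=\mathcal K_{N(x)}$.*

*In that case $\mathbf t^{\mathcal P}(x\mid y)=^\times\min_{P\in\mathcal K_{N(x)}}\mathbf t(x\mid P,y)$.*

*Proof.* By (T1) the class is locally compact, so statements 2 and 3 are equivalent by Lemma 2.

Assume statement 2. The displayed minimum is l.s.c. by (F2), is at least $\mathbf t^{\mathcal P}$, and has bounded expectations under $\mathcal P$. By (F1) it is $=^\times\mathbf t^{\mathcal P}$, which gives statement 1.

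Assume statement 1. We encode all systems of $e$-variables in a compact set of oracles and then argue as in Dini's theorem.

Read $y\in\{0,1\}^\omega$ as an array of bits $y(N,x,i)$. Let $a_N^y(x)\in\mathbb N\cup\{\infty\}$ be the number of initial ones in $y(N,x,\cdot)$. For an integer $v$, finitely many bits of $y$ decide whether $a_N^y(x)\le v$. Put
$$Y=\{y:\ \mathbb E_Pa_N^y\le1\text{ for all }N\ge1\text{ and all }P\in\mathcal P\text{ with }h(P)<N\}.$$
Since (1) is semidecidable, the complement of $Y$ is effectively open. Hence $Y$ is effectively compact.

Apply Lemma 3 to $\phi_N(x\mid P,y)=a^y_N(x)$. For $y\in Y$ it gives
$$\min_Na_N^y(x)\le c\,\mathbf t^{\mathcal P}(x\mid y)<\infty.$$
By statement 1 there are an l.s.c. function $f$ and a constant $C$ with $c\,\mathbf t^{\mathcal P}\le f\le C\,\mathbf t^{\mathcal P}$. The sets
$$U_{x,N}=\{y:\ a_N^y(x)\le v<f(x\mid y)+1\text{ for some }v\in\mathbb N\}$$
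are uniformly effectively open, and for each $x$ they cover $Y$. So we can compute $N(x)$ with $Y\subseteq\bigcup_{N\le N(x)}U_{x,N}$.

Now take any system $\{e_P\}$. Choose $y$ with
$$a_N^y(x)=\Big\lfloor\inf_{P\in\mathcal K_N}e_P(x)\Big\rfloor\qquad\text{for all }N,x.$$
Then $y\in Y$, and $a_N^y(x)$ is non-increasing in $N$. Therefore
$$\inf_{P\in\mathcal K_{N(x)}}e_P(x)\le a^y_{N(x)}(x)+1\le f(x\mid y)+2.$$
The right-hand side has expectation at most $C+2$ under every member of $\mathcal P$. This proves statement 2. ∎

### 4.3 The largest possible failure

**Theorem 5.** *Let $\mathcal P$ be tame.*

**(a)** *There is an l.s.c. $e$-variable $u$ for $\mathcal P$ with $u(x)\le^\times\mathbf t^{\mathcal P}(x)\le^\times2^{\beta(x)}u(x)$.*

**(b)** *There is a function $F$, computable from the halting problem $\mathbf 0'$, with $F(x)=^\times\mathbf t^{\mathcal P}(x)$.*

By (4), every tame exceptional family attains the bound in (a) at every $x$, up to the factor $\beta(x)^2$ and a constant. Part (b) saves one Turing jump over direct evaluation of an infimum of l.s.c. functions.

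## 5 Discussion

### 5.1 Discussion of Definition 3.2

The next example shows that the compact regions in Theorem 4 cannot be replaced by points or by finite lists. It also shows that it is not enough for every limit of the class to be dominated by a member. It uses Schreier's sets [13].

**Example 2.** For a finite set $S\subseteq\{1,2,\ldots\}$, let $P_S$ give mass $2^{-x-1}$ to each $x\in S$ and the remaining mass to $0$. Put
$$\mathcal A=\{P_S:S\ne\varnothing,\ |S|=\min S\},\qquad\mathcal B=\{P_S:S=\varnothing\text{ or }|S|\le\min S\}.$$
The class $\mathcal B$ is the closure of $\mathcal A$ and is effectively compact. Since $P_S(0)\ge1/2$, every member of $\mathcal B$ is at most twice a member of $\mathcal A$.

Both classes are tame. For (T1), take $h=0$ on $\mathcal B$ and $h(P_S)=\max S$ on $\mathcal A$. The latter is computed by reading off elements of $S$ until $\min S$ of them have appeared. For (T2), list one member for each possible value of $S\cap[1:n]$.

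Neither class is approximable from finite regions $R(x)$. Given $k\ge1$, choose $k=x_1<x_2<\dots<x_k$ so that each $x_j$ lies outside the supports of all members of $R(x_i)$ for $i<j$. Define
$$e_P(x_i)=2^{x_i+1}\,\mathbb I\{P\in R(x_i)\},$$
and let $e_P=0$ elsewhere. Only the first $i$ with $P\in R(x_i)$ can contribute to $\mathbb E_Pe_P$, so this is a system of $e$-variables. But $\inf_{P\in R(x)}e_P(x)$ has expectation at least $k$ under $P_{\{x_1,\ldots,x_k\}}\in\mathcal A$.

Thus $\mathbf t^{\mathcal B}$ is l.s.c. by (F2), although $\mathcal B$ is not $e$-variable-approximable. The sets $\mathcal K_N$ of $\mathcal A$ are finite, so Theorem 4 shows that $\mathbf t^{\mathcal A}(x\mid y)$ is not essentially l.s.c. on $\mathbb N\times\{0,1\}^\omega$.

### 5.2 Further research

The necessity part of Theorem 4 uses infinite conditions $y$. We do not know whether it holds for every tame class when the conditions are finite strings or are absent. For MLR families it does, by Theorem 2.

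It also remains to find a criterion on $\mathbb R^n$, and to determine the best universal factor in Theorem 1. We have not tried to optimise the value $84$.

## Appendix A. Notation

- $\mathbb N=\{0,1,\ldots\}$, and $[u:v]$ is the set of integers from $u$ to $v$.
- $f\le^\times g$ means $f\le cg$ for a constant $c$. The constant may depend on the class, but not on the arguments of $f$ and $g$. The relation $f=^\times g$ means that both inequalities hold.
- $\bar p(A)=\sum_{x\in A}\bar p(x)$, and $\mathbb I\{\cdot\}$ is an indicator.
- A semimeasure is a non-negative function on $\mathbb N$ with sum at most $1$.
- We use $0\cdot\infty=0$, $\inf\varnothing=\infty$ and $\lfloor\infty\rfloor=\infty$.

## Appendix B. Proofs about $e$-variable-approximability

### B.1 Proofs of lemmas

*Proof of Lemma 1.*

(1) If $\theta'\ge\theta$, then (2) gives
$$P_\theta(z)\bar p(x')\ge P_\theta(z)P_{\theta'}(x')\ge P_\theta(x')P_{\theta'}(z),$$
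so $P_\theta(z)\ge r_\theta(x')P_{\theta'}(z)$. If $\theta'\le\theta$, we get $P_\theta(z)\ge r_\theta(x)P_{\theta'}(z)$ in the same way. Take the supremum over $\theta'$.

(2) For each $x\in A$ choose $\theta_x$ with $r_{\theta_x}(x)>3/4$. Every member gives $A$ mass at most $1/3$. It therefore has mass at least $1/3$ to the left of $A$, or at least $1/3$ to the right of $A$.

Let $\theta'$ be the largest of the $\theta_x$ of the first kind, if there are any. For such a $\theta_x$ and for $z<\min A$, (2) reads
$$P_{\theta_x}(z)P_{\theta'}(x)\ge P_{\theta_x}(x)P_{\theta'}(z).$$
Summing over $z$ gives $P_{\theta'}(x)\ge P_{\theta_x}(x)/3>\bar p(x)/4$. Symmetrically, the smallest $\theta_x$ of the second kind serves the remaining points.

(3) Choose $x_0$ with $\sum_{x\ge x_0}\bar p(x)\le1/3$. Use one member for each $x<x_0$ and two for $[x_0:n]$, so that $D=x_0+2$. If $M$ is the resulting set, then
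$$\sum_{x\le n}f(x)\bar p(x)\le4\sum_{P\in M}\mathbb E_Pf\le4D.$$
Let $n\to\infty$. ∎

*Proof of Lemma 2.* Put $v_P(x)=P(x)\,\mathbb I\{P\in R(x)\}$.

Assume (3), and let $e(x)=\inf_{P\in R(x)}e_P(x)$. For every $P$ we have $\sum_xv_P(x)e(x)\le\mathbb E_Pe_P\le1$. Integrating against $\pi$ gives $\mathbb E_Qe\le C$.

Conversely, assume approximability, and fix $Q\in\mathcal P$ and $n\ge1$. Let $\Gamma\subseteq\mathbb R^{n+1}$ consist of the vectors lying coordinatewise below some convex combination of the vectors $(v_P(x))_{x\le n}$. We claim that $(Q(x)/C)_{x\le n}$ lies in the closure of $\Gamma$.

If not, a linear functional $w$ strictly separates it from $\Gamma$. Since $\Gamma$ is downward closed, $w\ge0$. After scaling,
$$\sup_P\sum_{x\le n}w(x)v_P(x)\le1<\frac1C\sum_{x\le n}w(x)Q(x).$$
Extend $w$ by zero. Then $e_P(x)=w(x)\,\mathbb I\{P\in R(x)\}$ is a system of $e$-variables that violates approximability. This proves the claim.

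So there are finitely supported probability measures $\pi_n$ with
$$Q(x)/C\le\int v_P(x)\,\pi_n(\mathrm dP)+1/n\qquad(x\le n).$$
The space $\mathcal P$ is locally compact, separable and metrisable. A subsequence therefore converges vaguely to a measure $\pi$ of mass at most $1$. Each function $P\mapsto v_P(x)$ is non-negative, upper semicontinuous and compactly supported. Along the subsequence, the upper limit of its integrals is thus at most its $\pi$-integral. This gives (3). Any missing mass of $\pi$ can be placed at an arbitrary point. ∎

### B.2 Proof of Theorem 1

**Case 1: $\sum_x\bar p(x)=\infty$.** Partition $\mathbb N$ into consecutive finite intervals $A_0,A_1,\ldots$ with
$$\bar p(A_j)>1/4,\qquad\bar p(A_j\setminus\{\max A_j\})<1/3.$$
To do so, extend the current interval one point at a time. We may stop if its $\bar p$-mass exceeds $1/4$, and we may continue if the mass is below $1/3$. One option is always available, and divergence of the sum forces a stop.

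By Lemma 1(2), with one extra member for the last point, at most three members serve $A_j$. For $x\in A_j$, let $\hat P_x$ be one of them with $\hat P_x(x)>\bar p(x)/4$.

Fix $\theta$ and put $\rho_j=\max_{A_j}r_\theta$. For any system of $e$-variables,
$$\sum_xP_\theta(x)\,e_{\hat P_x}(x)\le\sum_j4\rho_j\sum_{x\in A_j}\hat P_x(x)\,e_{\hat P_x}(x)\le12\sum_j\rho_j.$$

Fix $J$, and let $x^*\in A_i$ maximise $r_\theta$ on $A_0\cup\dots\cup A_J$. By Lemma 1(1), on this set $r_\theta$ is non-decreasing up to $x^*$ and non-increasing afterwards. Also
$$\min_{A_j}r_\theta\le P_\theta(A_j)/\bar p(A_j)\le4P_\theta(A_j).$$
Hence
$$\rho_j\le4P_\theta(A_{j+1})\quad(j\le i-2),\qquad\rho_j\le4P_\theta(A_{j-1})\quad(i+2\le j\le J).$$
The intervals on the right are distinct. At most three terms remain, and each is at most $1$. So $\sum_{j\le J}\rho_j\le7$ for every $J$, and the factor $12\cdot7=84$ works.

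For a tame family, all the inequalities used to choose the intervals and the members are strict and semidecidable. By density the members can be found among the listed distributions. The estimator is then computable.

**Case 2: $\liminf_xr_\theta(x)>0$ for some $\theta$.** Use $\hat P_x=P_\theta$ for all large $x$. For each remaining $x$, use any member that gives it positive probability. The estimator takes finitely many values, say $d$, and $\hat P_x(x)\ge\varepsilon\bar p(x)$ for some $\varepsilon>0$ and all $x$. Then $\sum_x\bar p(x)e_{\hat P_x}(x)\le d/\varepsilon$, so the factor $d/\varepsilon$ works.

For a tame family, the members used for small $x$ can be taken listed. It remains to show that $P_\theta$ can be taken computable.

Suppose that some listed member is $P_{\theta'}$ with $\theta'\ge\theta$. Choose $z$ with $P_{\theta'}(z)>0$. By (2), $P_{\theta'}(x)\ge P_{\theta'}(z)P_\theta(x)$ for $x>z$, so $\theta'$ can replace $\theta$.

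Otherwise, summing (2) shows that $Q([0:x])\ge P_\theta([0:x])$ for every listed $Q$. By (T2), $\min_{Q\in L_n}Q([0:x])$ is then within $2^{-n}$ of $P_\theta([0:x])$ whenever $n\ge x$. So $P_\theta$ is itself computable.

**Case 3: the family is exceptional.** By Lemma 1(1), $r_\theta(x)\to0$ for every $\theta$. Given any estimator, choose $x_1<x_2<\cdots$ with
$$\hat P_{x_i}(x_j)\le2^{-j}\bar p(x_j)\qquad(i<j).$$
Define $e_P(x_j)=\mathbb I\{\hat P_{x_j}=P\}/(2\bar p(x_j))$, and let $e_P=0$ elsewhere. The first $j$ with $\hat P_{x_j}=P$ contributes at most $1/2$ to $\mathbb E_Pe_P$. Each later one contributes at most $2^{-j-1}$. So this is a system of $e$-variables.

However, $\sum_x\bar p(x)e_{\hat P_x}(x)=\infty$. By Lemma 1(3), no positive multiple of $x\mapsto e_{\hat P_x}(x)$ is an $e$-variable for the family. ∎

## Appendix C. Proofs for randomness tests

### C.1 Proofs of lemmas

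*Proof of Lemma 3.* Take uniformly effectively open sets $V_N$ with $V_N\cap\mathcal P=\{N-2<h<N\}$. For $i\in\{0,1\}$ define the l.s.c. function
$$\psi_i(x\mid P,y)=\sum_{N\equiv i\ (\mathrm{mod}\ 2)}\mathbb I\{P\in V_N\}\,\phi_N(x\mid P,y).$$
A distribution $P\in\mathcal P$ lies in $V_{\ell(P)}$ and in no other $V_N$ of the same parity. For that parity, $\psi_i(\cdot\mid P,y)=\phi_{\ell(P)}(\cdot\mid P,y)$. Apply (F1) to $\psi_0$ and $\psi_1$. ∎

*Proof of Lemma 4.* The function $\sum_n\mathbf m(n)\mathbf m(x\mid n)$ is an l.s.c. semimeasure and is at least $\tau(x)\mathbf m^*(x)$. This gives the upper bound.

For the lower bound, take computable rational approximations $0=\mathbf m_0\le\mathbf m_1\le\cdots$ converging to $\mathbf m$, with $\mathbf m_s$ supported on $[0:s]$. The sequence $\delta(s)=\sum_x(\mathbf m_{s+1}(x)-\mathbf m_s(x))$ is a computable semimeasure. So $\delta\le c\,\mathbf m$ for some integer $c$, and
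$$\sum_x\big(\mathbf m(x)-\mathbf m_n(x)\big)=\sum_{s\ge n}\delta(s)\le c\,\tau(n). \tag{5}$$

For $k\ge1$, let $z(n,k)$ be the least $z$ with $\sum_{x\ge z}\mathbf m_n(x)\le2^{-k}$. This is computable. Let $\mu_{n,k}$ be the supremum of those functions
$$x\mapsto\frac{2^k}{c+1}\,\mathbf m_s(x)\,\mathbb I\{x\ge z(n,k)\},\qquad s\in\mathbb N,$$
whose sum is at most $1$. The $\mu_{n,k}$ are uniformly l.s.c. semimeasures, so
$$\mathbf m(x\mid n)\ge^\times\sum_{k\ge1}k^{-2}\mu_{n,k}(x).$$

Now let $n\ge x$ and $k=\lfloor\beta(x)\rfloor$. Then $\tau(n)\le\tau(x)\le2^{-k}$, so $z(n,k)\le x$. By (5),
$$\tau(z(n,k))\le2^{-k}+c\,\tau(n)\le(c+1)2^{-k}.$$
Hence no $s$ is discarded in the definition of $\mu_{n,k}$, and $\mu_{n,k}(x)=2^k\mathbf m(x)/(c+1)$. It follows that $\mathbf m(x\mid n)\ge^\times2^kk^{-2}\mathbf m(x)$, uniformly in $n\ge x$. ∎

*Proof of Lemma 5.* Put $G(N,0)=0$. By increasing $G$ we may assume that it is strictly increasing in $k$. For $x\in B_j$ with $G(N,k)\le j<G(N,k+1)$, put
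$$\phi_N(x\mid y)=\frac{\mathbf m(j\mid G(N,k+1),y)}{2q(j)}.$$
Put $\phi_N=0$ outside $\bigcup_jB_j$. These functions are uniformly l.s.c.

If $h(P)\le N$, the $k$-th group of indices $j$ contributes at most $2^{-k-1}$ to $\mathbb E_P\phi_N$. So $\mathbb E_P\phi_N\le1$. By Lemma 3, for all $P\in\mathcal P$ and $x\in B_j$,
$$\mathbf t(x\mid P,y)\ge^\times\phi_{\ell(P)}(x\mid y)\ge\frac{\mathbf m^*(j\mid y)}{2q(j)}.$$
Take the infimum over $P$. ∎

### C.2 Proof of Theorem 5

**(a)** Given $n$, compute $n'\ge n$ with $2^{-n'}<\min_{x\le n}\bar p(x)$. Define the uniformly l.s.c. functions
$$g_n(x)=\mathbb I\{x\le n\}\min\Big\{\frac1{\bar p(x)},\ \min_{Q\in L_{n'}}\mathbf t(x\mid Q)\Big\}.$$
For $x\le n$ we have $g_n(x)\ge\mathbf t^{\mathcal P}(x)$. Given $P\in\mathcal P$, choose $Q\in L_{n'}$ by (T2). Then
$$\mathbb E_Pg_n\le\mathbb E_Qg_n+2^{-n'}\max_xg_n(x)\le2.$$
So $u=\sum_n\mathbf m(n)g_n$ is an l.s.c. $e$-variable for $\mathcal P$, and $u(x)\ge\tau(x)\,\mathbf t^{\mathcal P}(x)$. By (F1), $u\le^\times\mathbf t^{\mathcal P}$.

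**(b)** The functions $a_N(x)=\inf_{P\in\mathcal K_N}\mathbf t(x\mid P)$ are uniformly l.s.c. by (F2), and they decrease to $\mathbf t^{\mathcal P}$. Call a finitely supported function $b:\mathbb N\to\mathbb N$ *acceptable* if
$$\mathbb E_P\max\{a_N,b\}\le1\qquad\text{for all }N\text{ and all }P\in\mathcal P\text{ with }h(P)<N.$$
The zero function is acceptable. Since (1) is semidecidable, $\mathbf 0'$ decides acceptability.

Start from zero and, for $x=0,1,\ldots$ in turn, raise $b(x)$ to the largest integer that keeps the function acceptable. This integer is at most $1/\bar p(x)$, so the resulting function $b$ is $\mathbf 0'$-computable. It is an $e$-variable for $\mathcal P$ by monotone convergence. Raising $b(x)$ to $\lfloor\mathbf t^{\mathcal P}(x)\rfloor$ changes none of the maxima, so $b+1\ge\mathbf t^{\mathcal P}$.

By the limit lemma, $b$ is the pointwise limit of a computable sequence $b_N:\mathbb N\to\mathbb N$. Using $\mathbf 0'$ we can find $T(x)\ge1$ such that $b_N=b$ on $[0:x]$ for all $N\ge T(x)$. The functions
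$$\phi_N(x\mid P)=\tfrac12\,b_N(x)\,\mathbb I\Big\{\sum_{z\le x}b_N(z)P(z)<2\Big\}$$
are uniformly l.s.c. and have $P$-expectation at most $1$. There are two cases for $P\in\mathcal P$.

- If $h(P)>T(x)$, then $\phi_{\ell(P)}(x\mid P)=b(x)/2$. Lemma 3 and $\mathbf t\ge^\times1$ give $\mathbf t(x\mid P)\ge^\times b(x)+1$.
- If $h(P)\le T(x)$, then $\mathbf t(x\mid P)\ge a_{T(x)}(x)$.

Hence the function
$$F(x)=\min\{b(x)+1,\ a_{T(x)}(x)\}$$
satisfies $\mathbf t^{\mathcal P}\le F\le^\times\mathbf t^{\mathcal P}$. Given $x$, $b(x)$ and $T(x)$, the value $F(x)$ is a finite l.s.c. real, so $\mathbf 0'$ computes it. ∎
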